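# Approximation of chirp signals by the chirp-like model: the number of components

Claude

*Autonomous unpublished manuscript*

**Abstract:** The chirp-like model, a sum of sinusoids and elementary chirps, was proposed by Grover, Kundu and Mitra as a cheaper substitute for the chirp model. We determine how many components the substitution requires. For a chirp of length $n$ with typical parameters, and for fits of bounded total power, the number has exact order $n^{1/2}(\log n)^{1/4}$. For arbitrary parameters it is given, up to a factor $n^{o(1)}$, by an explicit Diophantine formula, and it can be of order $n$. We also show that a typical chirp is exactly a superposition of elementary chirps of total amplitude $O((n\log n)^{1/4})$. Finally, we consider a multiple component chirp with typical parameters in stationary noise. A sequential least squares fit with $o(n/\log n)$ components recovers the signal if and only if its number of elementary chirps, divided by $n^{1/2}(\log n)^{1/4}$, tends to infinity.

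## 1 Introduction

A standard model for signals whose frequency changes linearly in time is the *chirp model*:
$$y(t)=\sum_{j=1}^{k_0}\rho_j\cos(\alpha_jt+\beta_jt^2+\varphi_j)+X(t),\qquad t=1,\dots,n.\tag{1}$$
Here the $\rho_j$ are amplitudes, the $\varphi_j$ phases, the $\alpha_j$ frequencies and the $\beta_j$ frequency rates, and $X(t)$ is noise. For its estimation, see Djuric and Kay [5] and Lahiri *et al.* [13]. The usual least squares computation starts with a search over about $n^3$ grid points for each component.

To avoid this search, Grover, Kundu and Mitra [7] introduced the *chirp-like model*, whose signal is
$$\sum_{j=1}^p\{A_j\cos(\alpha_jt)+B_j\sin(\alpha_jt)\}+\sum_{k=1}^q\{C_k\cos(\beta_kt^2)+D_k\sin(\beta_kt^2)\}.\tag{2}$$
The terms of the second sum are called *elementary chirps*. The model is fitted sequentially by one-dimensional searches. Its motivation is the observation in [7] that (2) can come arbitrarily close to a chirp. Further work includes Grover *et al.* [8], Kundu [12] and, for elementary chirps alone, Mittal *et al.* [15]. The asymptotic theory in these papers concerns data generated by the fitted model itself, with fixed orders. To our knowledge, the evidence that (2) can replace (1) is only numerical.

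In this paper, we let the data come from (1) and ask how large $p$ and $q$ must be. Two generic chirps are almost orthogonal, so one might expect to need of order $n$ components. We show that the typical order is
$$N=n^{1/2}(\log n)^{1/4}.$$

The reason is arithmetic. If $\ell$ is prime, then $\cos(2\pi at/\ell)$ depends only on $t^2$ modulo $\ell$, so it is a combination of $\ell$ elementary chirps. More generally, a rational approximation $a/m$ to $\alpha/2\pi$ produces the desired chirp together with about $2^{\nu(m)}$ unwanted mirror images, where $\nu(m)$ counts the prime factors of $m$. About $H^2/n$ approximations are available at a cost of $H$ components, and each captures a share $2^{-\nu(m)}$ of the signal. This share has mean of order $(\log n)^{-1/2}$, which leads to $H=N$. We prove the upper bound by averaging the images away. For the lower bound, we use them to build a small perturbation of the chirp that has small correlation with every elementary chirp.

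The closest earlier results concern maxima of quadratic Weyl sums; see Brandes *et al.* [3], Barron [2] and Baker [1]. In particular, [1] shows that $\sup_\beta|\sum_{t\le n}e^{i(\alpha t+\beta t^2)}|$ has mean of order $n^{3/4}$ over $\alpha$. This describes the best *single* elementary chirp and points to a lower bound $n^{1/2}$. It gives neither an upper bound nor the logarithm. We also use the duality of atomic norms (see [4]) and Maurey's sampling argument [16]. The sequential procedure is a matching pursuit [14], and we analyse it by an argument of Jones [11].

Section 2 treats one chirp without noise, and Section 3 treats model (1). Section 4 concludes. The preliminary results and the proofs are collected in the appendices.

## 2 One Component Chirp Signal

Write $\langle u,v\rangle=n^{-1}\sum_{t=1}^nu(t)\overline{v(t)}$ and $\|u\|^2=\langle u,u\rangle$. For $j=1,2$, a *component of type $j$* is a vector $g(t)=A\cos(\gamma t^j)+B\sin(\gamma t^j)$. The *total power* of components $g_1,\dots,g_K$ is $\sum_k\|g_k\|^2$.

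The sequential procedure of [7], with orders $(p,q)$, starts from $y_0=y$ and repeats the following for $k=1,\dots,p+q$.

**Step 1:** Let $g_k$ be the least squares fit to $y_{k-1}$ of one component. This is of type 1 if $k\le p$ and of type 2 otherwise.

**Step 2:** Put $y_k=y_{k-1}-g_k$.

The search over $\gamma$ may be inexact. We require only that $g_k$ be the orthogonal projection for the chosen $\gamma$, with norm at least half of the supremum over $\gamma$. The fitted signal is $\tilde s=\sum_kg_k$. By Pythagoras' theorem,
$$\sum_k\|g_k\|^2=\|y\|^2-\|y-\tilde s\|^2.\tag{3}$$
Thus the total power of a sequential fit never exceeds the power of the data.

Now let $s(t)=\rho\cos(\alpha t+\beta t^2+\varphi)$ with $\rho>0$, and fix $P\ge1$. Define $K_n(\varepsilon)$ as the least $K\ge1$ for which there are components $g_1,\dots,g_K$, of either type, with
$$\Big\|s-\sum_kg_k\Big\|\le\varepsilon\rho,\qquad\sum_k\|g_k\|^2\le P\rho^2.$$
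By (3), lower bounds for $K_n$ apply to every sequential fit of $s$.

### 2.1 Arbitrary Parameters

Let $|x|_{\mathbb T}$ be the distance from $x$ to the nearest integer, and put
$$\lambda_j(\omega)=\min_{r\in\mathbb N}\max\{r,\ n^j|r\omega|_{\mathbb T}\},\qquad j=1,2.$$
Dirichlet's theorem gives $\lambda_j\le n^{j/2}$. With $\xi=\alpha/2\pi$ and $\zeta=\beta/2\pi$, define
$$\Delta_n=\min\Big\{1+n|2\xi|_{\mathbb T},\ \frac n{\lambda_1(\xi)},\ \lambda_2(\zeta)\Big\}.$$

**Theorem 1.** *Fix $0<\varepsilon\le1/5$ and $\eta>0$. For all large $n$, uniformly in $\rho,\alpha,\beta,\varphi$,*
$$c\,\Delta_n/P\le K_n(\varepsilon)\le n^\eta\Delta_n,$$
*where $c>0$ is absolute. The sequential procedure, with $p=0$ or with $q=0$, achieves the upper bound.*

*Proof.* Given in Appendix D.1. ∎

For example, suppose that $\alpha/\pi$ and $\beta/\pi$ have irrationality exponent 2, as almost all numbers and all algebraic irrationals do. Then $K_n(\varepsilon)=n^{1/2+o(1)}$. If instead $\alpha/\pi\in(0,1)$ is rational and $\beta/\pi$ is badly approximable, then $K_n(\varepsilon)$ is at least a constant multiple of $n$.

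### 2.2 Typical Parameters

**Theorem 2.** *Fix $0<\varepsilon<1/\sqrt2$ and $\eta>0$. There are $c,C>0$ such that, for all large $n$ and all $(\alpha,\beta)\in(0,\pi)^2$ outside a set of measure at most $\eta$,*
$$c\,n^{1/2}(\log n)^{1/4}\le K_n(\varepsilon)\le C\,n^{1/2}(\log n)^{1/4}.$$
*The sequential procedure with $p=0$ achieves the upper bound. Moreover, whatever their total power, components with $\|s-\sum_kg_k\|\le\varepsilon\rho$ satisfy $\sum_k\|g_k\|\ge c\rho\sqrt N$.*

*Proof.* Given in Appendix D.1. ∎

The exceptional set has to depend on $n$. By Khintchine's theorem, almost every $\xi$ has $|r\xi|_{\mathbb T}\le1/(r\log r)$ for infinitely many $r$. At the sample sizes $n=\lfloor r^2\log r\rfloor$, Theorem 1 then gives a lower bound of order $(n\log n)^{1/2}$ for almost every $\beta$.

### 2.3 Exact Representation

Let $B_n(\alpha)$ be the least total variation of a complex measure $\mu$ with
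$$e^{i(\alpha t+\beta t^2)}=\int e^{i\gamma t^2}\,d\mu(\gamma),\qquad t=1,\dots,n.$$
It does not depend on $\beta$, and Parseval's identity gives $B_n(\alpha)\le\sqrt n$.

**Theorem 3.** *We have $\int_0^\pi B_n(\alpha)\,d\alpha=O((n\log n)^{1/4})$. Also, $K_n(\varepsilon)\le\lceil B_n(\alpha)^2/\varepsilon^2\rceil$ for all $\alpha,\beta$ and all $0<\varepsilon\le1$.*

*Proof.* Given in Appendix D.1. ∎

By Theorem 2, the power $n^{1/4}$ cannot be lowered.

## 3 Multiple Component Chirp Model

We now observe $y=s+X$ from model (1), where $s$ is the whole signal.

**Assumption 1.** $X(t)=\sum_{j\in\mathbb Z}a(j)U(t-j)$, where $\sum_j|a(j)|<\infty$ and the $U(t)$ are i.i.d. with mean zero and finite variance.

**Assumption 2.** The number $k_0\ge1$, the amplitudes $\rho_j>0$ and the phases are fixed. The vector $(\alpha_1,\beta_1,\dots,\alpha_{k_0},\beta_{k_0})$ is drawn once, independently of the noise, from a density on $(0,\pi)^{2k_0}$.

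Assumption 1 is the noise condition of [7]. Assumption 2 expresses that the parameters are typical; the density is arbitrary.

### 3.1 Sequential Least Squares Fit

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold. Let the orders $p,q$, which may depend on the data, satisfy $p+q\le\bar K_n$ for a deterministic sequence $\bar K_n=o(n/\log n)$. With all limits taken in probability:*

*(a) if $q/N\to0$, then $\|\tilde s\|\to0$;*

*(b) $\|\tilde s-s\|\to0$ if and only if $q/N\to\infty$.*

*Proof.* Given in Appendix D.2. ∎

Below the threshold the fit captures none of the signal. The number of sinusoids has no effect on the threshold.

### 3.2 Selection of the Orders

In [7], the orders are chosen by minimising
$$\mathrm{BIC}(p,q)=n\log(n\|y-\tilde s\|^2)+6(p+q)\log n.$$

**Theorem 5.** *Suppose that Assumptions 1 and 2 hold. Let $(\hat p,\hat q)$ minimise BIC over $p+q\le\bar K_n$, where $\bar K_n/N\to\infty$ and $\bar K_n=o(n/\log n)$. Then the selected fit satisfies $\|\tilde s-s\|\to0$, and $\hat q/N\to\infty$, both in probability.*

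*Proof.* Given in Appendix D.2. ∎

## 4 Conclusion

The chirp-like model can replace the chirp model for the purpose of recovering the signal, and the procedure and order selection rule of [7] achieve this. The replacement is not parsimonious: one typical chirp costs of order $n^{1/2}(\log n)^{1/4}$ components. At $n^2$ grid points per elementary chirp, a fixed accuracy takes of order $n^{5/2}(\log n)^{1/4}$ grid evaluations, compared with $n^3$ for a direct grid search.

The results are asymptotic, and the proofs do not give useful constants for moderate $n$. Also, the sharp lower bound uses bounded total power, which is automatic for sequential fits but not for joint least squares. If only the individual amplitudes are bounded, our arguments place the typical number of components between the orders $\sqrt N$ and $N$. We leave its exact order open, as well as the case of unrestricted amplitudes.

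## Appendix A Some Preliminary Results

Throughout, $n$ is large and $L=\log n$. We write $e(x)=e^{2\pi ix}$, $e_\omega(t)=e(\omega t)$ and $\phi_\gamma(t)=e(\gamma t^2)$. The letter $\ell$ denotes a prime, and $\nu(m)$ and $\tau(m)$ count the distinct prime factors and the divisors of $m$. The notation $d\,\|\,m$ means that $d\mid m$ and $(d,m/d)=1$. Means and variances of functions of a frequency refer to Lebesgue measure on $[0,1]$.

A *window* is a function $\psi\in C_c^\infty(0,1)$ with $0\le\psi\le1$, and $\psi_n(t)=\psi(t/n)$. A fixed window can make $\|1-\psi_n\|$ as small as we wish. We write $a\ll b$ for $|a|\le Cb$. The constant may depend on the window unless stated otherwise.

For $j=1,2$, define
$$\mathcal A_j(v)=\min\Big\{\|\mu\|_{TV}:v(t)=\int e(\gamma t^j)\,d\mu(\gamma),\ 1\le t\le n\Big\},\qquad\mathcal P_j(w)=\sup_\gamma|\langle w,e(\gamma t^j)\rangle|.$$
Then $|\langle w,v\rangle|\le\mathcal P_j(w)\mathcal A_j(v)$ and $\mathcal A_j(vv')\le\mathcal A_j(v)\mathcal A_j(v')$. Both norms are unchanged by conjugation and by multiplication by $e(\gamma t^j)$.

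We quote three results from number theory.

**(N1)** If $f\ge0$ is multiplicative and bounded by $C$ on prime powers, then ([9], Theorem 01)
$$\sum_{m\le Y}f(m)\ll_CY\exp\sum_{\ell\le Y}\frac{f(\ell)-1}\ell.$$

**(N2)** Fix $A\ge3$. Let $g(m)=2^{-\nu(m)}$ if $m$ is squarefree with no prime factor $\le A$, and $g(m)=0$ otherwise. The Selberg–Delange theorem ([17], Chapter II.5) and Mertens' theorem give
$$\sum_{m\le Y}g(m)\sim\frac{C_AY}{\sqrt{\log Y}},\qquad C_A=\pi^{-1/2}\prod_\ell\Big(1-\frac1\ell\Big)^{1/2}\Big(1+\frac{g(\ell)}\ell\Big)\asymp(\log A)^{-1/2}.$$

**(N3)** If one residue class is prescribed modulo each of $k$ primes, then every interval of length $Ck^2\log^2(2k)$ contains an integer in none of these classes. Here $C$ is absolute (Iwaniec [10]).

**Lemma 1.**

*(a) $\mathcal A_2(v)\le\sqrt n\|v\|$. If $\Phi$ has period $m$, then $\mathcal A_j(\Phi(t^j))^2\le\sum_{k\bmod m}|\Phi(k)|^2$.*

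*(b) If $F\in C_c^1(\mathbb R)$ and $T>0$, then $\mathcal A_j(F(t^j/T^j))^2\ll\|F\|_{L^2}\|F'\|_{L^2}$. In particular,*
$$\mathcal A_2(\psi_ne_\theta)^2\ll1+n|\theta|,\qquad\mathcal A_1(\psi_n\phi_\theta)^2\ll1+n^2|\theta|.$$

*(c) Every component $g$ of type $j$ satisfies $\mathcal A_j(g)\ll\|g\|$.*

*(d) $\|\sum_ic_ie_{\omega_i}\|^2\ll\sum_{|\omega_i-\omega_k|_{\mathbb T}\le1/n}|c_ic_k|$.*

*Proof.* Part (a) follows from Fourier inversion on $\mathbb Z$ or $\mathbb Z/m$, the Cauchy–Schwarz inequality and Parseval's identity. Part (b) is Carlson's inequality $\|\hat F\|_{L^1}^2\ll\|F\|_{L^2}\|F'\|_{L^2}$. For the two special cases take $F(v)=\psi(\sqrt v)e(n\theta\sqrt v)$ and $F(v)=\psi(v)e(n^2\theta v^2)$. For (d), majorise the indicator of $[1,n]$ by a multiple of $\sin^2(\pi t/2n)/(\pi t/2n)^2$ and apply Poisson summation.

For (c), let $g(t)=\cos(2\pi\gamma t^j+\varphi)$, so that $\mathcal A_j(g)\le1$. We may assume $\|g\|\le\delta$ for a small absolute $\delta$. Then $z(t)=e(2\gamma t^j)$ is within $2\delta$ in norm of a unimodular constant. For $j=2$, average the identity
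$$z(t+h+k)\overline{z(t+h)z(t+k)}z(t)=e(4\gamma hk)$$
over $t\le n/2$. This gives $|4\gamma hk|_{\mathbb T}\ll\delta$ for all $h,k\le n/4$, and hence $|4\gamma|_{\mathbb T}\ll\delta/n^2$. Since $z$ is not close to $(-1)^t$, we get $|2\gamma|_{\mathbb T}\ll\delta/n^2$. For $j=1$, a single difference gives $|2\gamma|_{\mathbb T}\ll\delta/n$.

In both cases $g(t)=(\pm1)^{t^j}F(t^j/n^j)$, where $F(v)=c_1\cos\theta v+c_2\theta^{-1}\sin\theta v$ and $\theta\ll\delta$. On $[0,1]$ these two functions are close to $1$ and $v$, so $\|g\|\gg|c_1|+|c_2|$. Multiply $F$ by a fixed cutoff equal to 1 on $[0,1]$ and apply (b). ∎

Fractions are in lowest terms unless stated otherwise. The *height of $x=a/m$ at $\omega$* is
$$h(x,\omega)=\max\{m,\ n|m\omega-a|\}.$$
We also put $h_r(\omega)=\max\{r,n|r\omega|_{\mathbb T}\}$. The multiple of $1/r$ nearest to $\omega$ has height at most $h_r(\omega)$, and its denominator divides $r$.

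**Lemma 2.**

*(a) Let $x=a/m$ have height at most $h$ at $\omega$, and let $\max\{r,n|r\omega-k|\}\le h'$. If $k/r\ne x$, then $(m,r)\le2hh'/n$. Here $k/r$ need not be in lowest terms.*

*(b) Fix $m,m'$ and consider pairs of distinct fractions $x=a/m$, $x'=a'/m'$ with $|m\omega-a|\le\delta$. The mean number of such pairs with $|m'\omega-a'|\le\delta'$ is at most $8\delta\delta'$. The mean number with $|x-x'|\le1/n$ is at most $4\delta m'/n$.*

*Proof.* In (a), $ar-km$ is a nonzero multiple of $(m,r)$ of size at most $2hh'/n$.

Part (b) is the overlap estimate of Duffin and Schaeffer [6]. Modulo 1, each multiple of $(m,m')$ is the value of $am'-a'm$ for at most $(m,m')$ pairs. So at most $2\Delta mm'$ pairs have $0<|x-x'|\le\Delta$. For the first bound take $\Delta=2\max(\delta/m,\delta'/m')$; each pair occurs on a set of measure at most $2\min(\delta/m,\delta'/m')$. For the second take $\Delta=1/n$. ∎

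If $x=a/m$ and $d\,\|\,m$, there is a unique decomposition $x\equiv x_d+x_{m/d}\pmod1$ into fractions with denominators $d$ and $m/d$. We call $x^{(d)}=x-2x_d$ a *mirror* of $x$. The map $x\mapsto x^{(d)}$ permutes the fractions of denominator $m$ modulo 1, and $x^{(m)}\equiv-x$.

**Lemma 3.** *Fix $\gamma$, let $r$ attain the minimum in $\lambda_2(\gamma)$, and put $S(\omega)=\langle\psi_ne_\omega,\phi_\gamma\rangle$. Let $x=a/m$. Then, uniformly in $\gamma$:*

*(a) $S(\omega)\ll\max\{\lambda_2(\gamma),h_r(\omega)\}^{-1/2}$;*

*(b) if $m\mid r$ and $|r\theta|\le1/2$, then $S(x+\theta)-S(x^{(d)}+\theta)\ll n^{-1/2}$ for all $d\,\|\,m$;*

*(c) $S(x+\theta)-S(-x+\theta)\ll(h/n)^{1/2}$, where $h=h(x,x+\theta)$.*

*Proof.* Write $\gamma=b/r+\vartheta$ with $|r\vartheta|=|r\gamma|_{\mathbb T}$. Minimality gives $(b,r)=1$. Put $Y=\max(1,n^2|\vartheta|)$ and $\lambda=rY=\lambda_2(\gamma)\le n$. By Poisson summation,
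$$S(\omega)=\sum_{k\in\mathbb Z}G(k)\,I(n(\omega-k/r)),$$
where
$$G(k)=\frac1r\sum_{t\bmod r}e\Big(\frac{kt-bt^2}r\Big),\qquad I(y)=\int\psi(v)e(yv-n^2\vartheta v^2)\,dv.$$
The Gauss sum satisfies $|G(k)|\le\sqrt{2/r}$. Also $I(y)\ll Y^{-1/2}(1+|y|/Y)^{-2}$. For $|y|\le4Y$ this follows from the trivial bound or the second derivative test, and otherwise from two integrations by parts. So the $k$-th term is
$$\ll\lambda^{-1/2}(1+n|r\omega-k|/\lambda)^{-2}.$$
The terms with $|r\omega-k|\ge1/2$ total $O(\lambda^{3/2}n^{-2})=O(n^{-1/2})$. At most one term remains, and (a) follows.

For (b), choose $u\equiv-1$ modulo the part of $r$ composed of primes dividing $d$, and $u\equiv1$ modulo the rest of $r$. Then $u^2\equiv1\pmod r$ and $ux\equiv x^{(d)}\pmod 1$. Substituting $t\mapsto ut$ shows that $G(uk)=G(k)$. Thus both sums equal $G(rx)I(n\theta)+O(n^{-1/2})$.

For (c), use (a) if $h_r(\pm x+\theta)\ge n/(2h)$ for both signs. Otherwise Lemma 2(a) forces $m\mid r$, and $r<n/(2h)$ gives $|r\theta|<1/2$. Now use (b) with $d=m$. ∎

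Put $D=n^{1/10}$. List the odd primes $\ell\,\|\,m$ in increasing order. Let $m^\flat$ be the product of the longest initial segment whose product is at most $D$, and let $W(m)=2^{\nu(m^\flat)}$.

**Lemma 4.** *For fixed $\sigma>0$ and all $Y\ge D$, we have $\sum_{m\le Y}W(m)^{-\sigma}\ll YL^{2^{-\sigma}-1}$.*

*Proof.* Let $m_j$ be the product of the listed primes up to $z_j=D^{1/j}$. Classify $m$ by the least $j\ge1$ with $m_j\le D$. For this $j$ we have $m_j\mid m^\flat$. The class $j=1$ is handled by (N1) applied to $2^{-\sigma\nu(m_1)}$.

If $j\ge2$, then $m_{j-1}>D$ and $z_{j-1}\ge3$, so
$$W(m)^{-\sigma}\le\exp(1-j)f_j(m),\qquad f_j(m)=2^{-\sigma\nu(m_j)}m_{j-1}^{1/\log z_{j-1}}.$$
The function $f_j$ is multiplicative and is at most 3 on prime powers. Since $\ell^{1/\log z}=1+O(\log\ell/\log z)$ for $\ell\le z$, Mertens' estimates give
$$\sum_{\ell\le Y}\frac{f_j(\ell)-1}\ell=(2^{-\sigma}-1)\log\log z_j+O(1).$$
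By (N1), class $j$ contributes $O(j\exp(-j)YL^{2^{-\sigma}-1})$. Sum over $j$. ∎

**Lemma 5.**

*(a) If $G$ is a sum of $p$ components of type 1 and $q$ of type 2, with total power $\Pi$, then for every $w$,*
$$\langle w,G\rangle\ll\sqrt\Pi\,\{\sqrt p\,\mathcal P_1(w)+\sqrt q\,\mathcal P_2(w)\}.$$

*(b) Let $y=v+z$ be real vectors with $\|y\|^2\le E$ and $\mathcal A_j(v)\le B$. After $K$ sequential steps, all of type $j$,*
$$\|y_K\|^2\le\|z\|^2+6E\{\log(1+KE/B^2)\}^{-1/2}.$$

*Proof.* Part (a) follows from Lemma 1(c) and the Cauchy–Schwarz inequality.

For (b), put $c_k=\|g_k\|$ and $b_k=B+\sum_{i\le k}c_i$. By (3), $\sum c_k^2\le E$, so $b_k^2\le2(B^2+kE)$. The selection rule gives $\mathcal P_j(y_k)\le2c_{k+1}$ and $|\langle y_k,g_i\rangle|\le2c_{k+1}c_i$. Since $y_k=z+v-\sum_{i\le k}g_i$, we get $\|y_k\|^2\le\|y_k\|\|z\|+2c_{k+1}b_k$. Hence
$$\|y_K\|^2\le\|z\|^2+4\sigma,\qquad\sigma=\min_{0\le k<K}c_{k+1}b_k.$$
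Finally,
$$E\ge\sum_{0\le k<K}\frac{\sigma^2}{2(B^2+kE)}\ge\frac{\sigma^2}{2E}\log(1+KE/B^2).\qquad∎$$

## Appendix B Construction of the Approximations

Put $\kappa(m)=\prod_{\ell\,\|\,m}(1+1/\ell)\prod_{\ell^2\mid m}5$.

**Lemma 6.** *Let $Q\le n/4$. Let $\mathcal X$ be a set of fractions $x=a/m$ with $m\le Q$ odd and $|\xi-x|\le1/(8Q)$. Given weights $c_x\ge0$ with sum 1, put*
$$v=\psi_n\sum_{x\in\mathcal X}c_x\sum_{d\,\|\,m}e_{\xi-2x_d}.$$
*Then $\mathcal A_2(v)\ll\sum_xc_x\kappa(m)h(x,\xi)^{1/2}$. Moreover, with an absolute constant,*
$$\|v-\psi_ne_\xi\|^2\ll\sum_{x,x'}c_xc_{x'}\big\{\tau((m,m'))-1+\mathbf 1[|x-x'|\le1/n]\big\}.\tag{4}$$

*Proof.* The inner sum factorises:
$$\sum_{d\,\|\,m}e_{\xi-2x_d}(t)=e_{\xi-x}(t)\prod_{\ell^k\,\|\,m}2\cos(2\pi x_{\ell^k}t).$$
A factor with $k=1$ equals $\Phi(t^2)$, where $\Phi$ has period $\ell$ and vanishes on the non-residues. Here $\sum|\Phi|^2=\ell+2$. By Lemma 1(a), the factor has $\mathcal A_2$-norm at most $\sqrt{\ell+2}\le\sqrt\ell(1+1/\ell)$.

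For $k\ge2$, split the factor according to $(t,\ell^k)=\ell^j$, where $0\le j\le k$. Units modulo an odd prime power with equal squares agree up to sign. So the $j$-th piece is $\Phi_j(t^2/\ell^{2j})\mathbf 1[\ell^{2j}\mid t^2]$, where $|\Phi_j|\le2$ and $\Phi_j$ has period $\ell^{k-j}$. The Fourier coefficients of $\Phi_j$ have absolute sum at most $2\ell^{(k-j)/2}$, and the indicator has $\mathcal A_2$-norm at most 1. Summing over $j$ gives at most $5\ell^{k/2}$. The bound for $\mathcal A_2(v)$ now follows from Lemma 1(b).

The error $v-\psi_ne_\xi$ consists of the terms with $d>1$. We drop $\psi_n$ and apply Lemma 1(d) separately to two classes of terms.

First take $1<d\le\sqrt m$. Distinct fractions with denominators at most $\sqrt Q$ are at least $1/Q$ apart. So two frequencies of this class are within $1/n$ only if $2x_d\equiv2x'_{d'}$. Then $d=d'$ is one of the $\tau((m,m'))-1$ divisors of $(m,m')$ exceeding 1.

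Next take $d>\sqrt m$ and put $b=m/d$. The frequency is $\xi-2x+2x_b$. If two such frequencies are within $1/n$, then
$$|2x_b-2x'_{b'}|_{\mathbb T}\le1/n+1/(2Q)<1/Q.$$
Therefore $2x_b\equiv2x'_{b'}$, so that $b=b'$ divides $(m,m')$ and $|x-x'|\le1/n$. The number of possibilities is at most the expression in braces in (4). ∎

**Lemma 7.** *Fix $\varepsilon,\eta>0$. For all large $n$ and every $\xi$, there is a $v$ with $\|v-e_\xi\|\le\varepsilon$ and $\mathcal A_2(v)^2\le n^{1+\eta}/\lambda_1(\xi)$.*

*Proof.* Put $\lambda=\lambda_1(\xi)$, $\Lambda=2n/\lambda$ and $J=\lceil n^{\eta/7}\rceil$. If $\Lambda\ge nJ^{-6}$, take $v=e_\xi$ and use Lemma 1(a). Assume from now on that $\Lambda<nJ^{-6}$.

The lattice $\{(m,n(m\xi-a)):m,a\in\mathbb Z\}$ has determinant $n$ and contains a primitive vector $\mathbf b_1$ of maximum norm $\lambda\le\sqrt n$. An adjacent lattice line parallel to $\mathbf b_1$ contains a vector $\mathbf b_2$ of length at most $n/\lambda+\lambda\le\Lambda$. The two vectors form a basis, so their first coordinates $r_1,r_2$ are coprime.

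Put $Q_0=100J^4\Lambda$. For $k=1,\dots,J$ in turn, we choose a primitive lattice vector within $2J^3\Lambda$ of $(Q_0,4kQ_0)$ in maximum norm. Its first coordinate $m_k$ is to be coprime to $M=2m_1\cdots m_{k-1}$.

Write the target point as $i_0\mathbf b_2+j_0\mathbf b_1$. By (N3), there is an integer $i$ coprime to $M$ with $|i-i_0|\le J^3$. We then need an integer $j$ with $|j-j_0|\le J^3$, $(i,j)=1$ and $(ir_2+jr_1,M)=1$. A prime dividing both $M$ and $r_1$ imposes no condition on $j$. Every other prime dividing $iM$ excludes one residue class. There are $O(JL)$ such primes, so (N3) supplies $j$. Take the vector $i\mathbf b_2+j\mathbf b_1$.

The corresponding fractions $x_k$ have odd, pairwise coprime denominators at most $2Q_0$, and $|n(\xi-x_k)-4k|\le1$. They are thus at least $2/n$ apart and have heights $O(J^5\Lambda)$. Since $Q_0\le100nJ^{-2}$, Lemma 6 applies with $Q=2Q_0$ and equal weights. Only diagonal terms remain in (4). By the divisor bound,
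$$\|v-\psi_ne_\xi\|^2\le n^{o(1)}/J,\qquad\mathcal A_2(v)^2\le n^{o(1)}J^5\Lambda.$$
A window with $\|1-\psi_n\|\le\varepsilon/2$ completes the proof. ∎

**Lemma 8.** *For every $\varepsilon>0$ there is a $C$ with the following property. For all large $n$ and all $\xi\in[0,1]$ outside a set of measure at most $\varepsilon$, there is a $v$ with $\|v-e_\xi\|\le\varepsilon$ and $\mathcal A_2(v)\le C\sqrt N$.*

*Proof.* Fix a large $A$, take $g$ from (N2), and put $\delta=AN/n$. Implied constants are absolute until the last paragraph. Let $\mathcal X$ consist of the fractions $a/m$ with $N/2<m\le N$, $g(m)>0$ and $|m\xi-a|\le\delta$. Their heights are at most $AN$, and $|\xi-x|\le2A/n$. We will apply Lemma 6 with $Q=N$ and
$$c_x=g(m)/Z,\qquad Z=\sum_{x\in\mathcal X}g(m).$$

Let $G_d=\sum_{m\le N,\,d\mid m}g(m)$. By (N1), $G_d\ll(N/d)(\log(2N/d))^{-1/2}$ for $d\le N$. Since $N^2=n\sqrt L$, it follows that
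$$(N/n)G_d\ll d^{-7/8},\qquad\delta G_d\ll Ad^{-7/8}.\tag{5}$$

*The size of $Z$.* Let $F(\omega)=\mathbf 1[|\omega|_{\mathbb T}\le\delta]$ and $Z^*=\sum_{N/2<m\le N}g(m)F(m\xi)$. By (N2), the mean of $Z^*$ is $\asymp A/\sqrt{\log A}$ for large $n$.

The bound $|\hat F(j)|\le\min(2\delta,1/|j|)$ gives $\sum_{j\ne0}|\hat F(jk)|^2\ll\delta/k$. For $(k,k')=1$, the covariance of $F(dk\xi)$ and $F(dk'\xi)$ is therefore
$$\sum_{j\ne0}\hat F(jk')\overline{\hat F(jk)}\ll\delta/\sqrt{kk'}.$$
Using (N1) on dyadic ranges, we obtain
$$\operatorname{Var}Z^*\ll\delta\sum_{d\le N}g(d)^2\Big(\sum_{k\le N/d}\frac{g(k)}{\sqrt k}\Big)^2\ll\delta N\sum_{d\le N}\frac{4^{-\nu(d)}}{d\log(2N/d)}\ll\delta NL^{-3/4}\log L.$$
The right side equals $AL^{-1/4}\log L$ and tends to zero.

The difference $Z^*-Z\ge0$ comes from fractions not in lowest terms. By (5), its mean is at most $2\delta\sum_{\ell>A}G_\ell/\ell\ll A^{1/8}$. Hence $Z\gg A/\sqrt{\log A}$ outside a set of measure $O(A^{-1/2})+o(1)$.

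*The error.* Let $V$ be the sum in (4) with $g(m)$ in place of $c_x$. Its diagonal part is $\sum_xg(m)^2\tau(m)=Z$, which has mean $O(A)$. By Lemma 2(b) and (5), the remaining part has mean at most
$$8\delta^2\sum_{d>A}G_d^2+4\delta(N/n)G_1^2\ll A^{5/4}.$$
So $V\le A^{3/2}$ outside a set of measure $O(A^{-1/4})$. Off both exceptional sets,
$$\|v-\psi_ne_\xi\|^2\ll V/Z^2\ll A^{-1/2}\log A.$$

*The cost.* For squarefree $m$ we have $\kappa(m)=\sum_{d\mid m}1/d$. Thus $\sum_xg(m)\kappa(m)$ has mean at most $2\delta\sum_dG_d/d\ll A$. It is at most $A^2$ outside a set of measure $O(1/A)$, and then $\mathcal A_2(v)\ll_{A,\psi}\sqrt N$. Choose $A$ large and $\|1-\psi_n\|$ small. ∎

## Appendix C Construction of the Test Vector

The next lemma removes the large peaks of $\gamma\mapsto\langle\psi_ne_\xi,\phi_\gamma\rangle$ by a perturbation of controlled norm.

**Lemma 9.** *Fix a window, $T>0$ and $0<\eta<1$. For all large $n$ and all $\xi\in[0,1]$ outside a set of measure at most $\eta$, there is a $u=\sum_ic_ie_{\omega_i}$ such that*
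$$\|u\|\ll T\eta^{-1/2},\qquad\sum_i|c_i|\ll T^2\eta^{-1}\sqrt L,\qquad\langle\psi_nu,e_\xi\rangle=o(1),\tag{6}$$
$$\mathcal P_2(\psi_n(e_\xi-u))\ll(TN)^{-1/2}.\tag{7}$$
*The implied constants in (6) are absolute, and that in (7) depends only on the window.*

*Proof.* **Step 1: Definitions.** Put $H=TN$, so that $H^2/n=T^2\sqrt L$. Let $\mathcal F$ be the set of fractions of height at most $H$ at $\xi$. The *images* of $x=a/m\in\mathcal F$ are the frequencies
$$\xi_{x,d}=\xi-2x_d=x^{(d)}+(\xi-x),\qquad d\mid m^\flat,\quad d>\sqrt{m^\flat}.$$
If $m^\flat>1$, there are $W(m)/2$ of them. Put
$$H_m=HL^{0.002}W(m)^{-2}.$$
Call $\xi_{x,d}$ *special* if some fraction other than $x^{(d)}$ has height at most $H_m$ at $\xi_{x,d}$.

**Step 2: Exceptional frequencies.** Outside a set of measure $\eta$, the following hold.

(i) Every $a/m\in\mathcal F$ has $m\ge\sqrt n/L$ and $W(m)\ge L^{0.127}$. In particular, $H_m\le\sqrt n$.

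(ii) $|\mathcal F|\ll T^2\eta^{-1}\sqrt L$ and $\sum_{x\in\mathcal F}1/W(m)\ll T^2\eta^{-1}$.

(iii) At every image $\xi_{x,d}$, each fraction other than $x^{(d)}$ of height at most $\sqrt n$ has denominator greater than $\sqrt nL^{-2}$.

(iv) $\sum_{\xi_{x,d}\text{ special}}W(m)^{-1}(H/m)^{1/2}\le L^{-0.005}$.

To see this, note that the mean number of elements of $\mathcal F$ with a given denominator is at most $2H/n$. By Lemma 4 with $\sigma=1$ and Markov's inequality, (ii) holds outside a set of measure $\eta/2$. The first condition in (i) fails on a set of measure $o(1)$. Since $2^{-5/2}-1<-0.823$, Lemma 4 shows that the second fails on a set of measure at most
$$\frac{2H}n\sum_{m\le H}\Big(\frac{L^{0.127}}{W(m)}\Big)^{5/2}\ll T^2L^{0.5+0.3175-0.823}=o(1).$$

For fixed $m$ and $d$, the map $x\mapsto x^{(d)}$ is a permutation. When taking means we may therefore replace $(x^{(d)},\xi_{x,d})$ by $(x,\xi)$ and use Lemma 2(b). The mean number of violations of (iii) is at most
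$$\sum_{m\le H}\tau(m)\cdot\frac{\sqrt n}{L^2}\cdot\frac{8H}{n\sqrt n}\ll T^2L^{-1/2}.$$
The sum in (iv), restricted to those $m$ allowed by (i), has mean at most
$$\sum_m\Big(\frac Hm\Big)^{1/2}\frac{8HH_m^2}{n^2}\le\frac{8H^3}{n^2}L^{0.004-1.5(0.127)}\sum_m\Big(\frac Hm\Big)^{1/2}W(m)^{-5/2}\ll T^4L^{-0.0095}.$$
Here we applied Lemma 4 on dyadic ranges. So (iii) and (iv) also fail only on a set of measure $o(1)$.

We record two consequences. By Lemma 2(a), distinct elements of $\mathcal F$ have $(m,m')\le L$. Also, (i) and the divisor bound for $W(m)=\tau(m^\flat)$ show that $m^\flat$ exceeds every fixed power of $L$. Thus every image has $L^8<d\le D$.

**Step 3: The vector $u$.** For each special image, choose a fraction $y$ as in the definition. Write $\xi_{x,d}=y+\theta'$ and put $\xi^*_{x,d}=-y+\theta'$. By (i) and (iii),
$$|\xi_{x,d}+\xi^*_{x,d}|=2|\theta'|\le2L^2/n.\tag{8}$$
Define
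$$u=\sum_{x\in\mathcal F}\frac2{W(m)}\sum_d\big(e_{\xi_{x,d}}-e_{\xi^*_{x,d}}\big),$$
where the starred term is present only for special images.

The images are distinct modulo 1. Indeed, $2x_d\equiv2x'_{d'}$ forces $d=d'$ to divide $(m,m')$, and then $d>L^8$ forces $x=x'$. Hence they are at least $D^{-2}$ apart, and at least $1/D$ from $\xi$. By Lemma 1(d) and (ii), the unstarred part of $u$ has squared norm $O(T^2/\eta)$. By partial summation, it contributes $O(|\mathcal F|D/n)$ to $\langle\psi_nu,e_\xi\rangle$. By (iv), the starred terms have total weight $o(1)$. Together with (ii), this proves (6).

**Step 4: Proof of (7).** Fix $\gamma$, and take $r$ and $S$ from Lemma 3. We must show that
$$S(\xi)-\sum_{x\in\mathcal F}\frac2{W(m)}\sum_d\{S(\xi_{x,d})-S(\xi^*_{x,d})\}\ll H^{-1/2}.\tag{9}$$
Call $\omega$ *resonant* if $h_r(\omega)\le\sqrt nL^5$.

By (8), $h_r(\xi_{x,d})\le3L^2h_r(\xi^*_{x,d})$. So for a non-resonant image, Lemma 3(a) bounds the braces in (9) by $O(n^{-1/4}L^{-3/2})$. Since $|\mathcal F|\le L$, all non-resonant images together contribute $O(H^{-1/2})$.

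For the resonant ones we use two facts.

(R1) *If $\xi_{x,d}$ and $\xi_{x',d'}$ are resonant, then every prime dividing exactly one of $d,d'$ divides $r$. The same holds with $\xi$ as the second frequency and $d'=1$.* Indeed, $r(2x_d-2x'_{d'})$ is within $2L^5/\sqrt n$ of an integer and has denominator at most $D^2=n^{1/5}$. It is therefore an integer.

(R2) *If $\xi_{x,d}$ is resonant and $m\nmid r$, then $(m,r)\le L^6$.* This is Lemma 2(a) for the fraction $x^{(d)}$.

Suppose that two different fractions $x,x'$ had resonant images. By (R1), $d/(d,d')>L^7$ would divide $r$, so $m\mid r$ by (R2). Likewise $m'\mid r$. Then $r\ge mm'/(m,m')\ge nL^{-3}$, contradicting $r\le\sqrt nL^5$. So at most one $x$ has resonant images, and three cases remain.

*Case 1: no image is resonant.* If $h_r(\xi)\le H$, then some $x\in\mathcal F$ has $m\mid r$. Its images satisfy $h_r(\xi_{x,d})=h_r(\xi)$ and are resonant, a contradiction. Hence $h_r(\xi)>H$ and $S(\xi)\ll H^{-1/2}$.

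*Case 2: $x$ has a resonant image and $m\mid r$.* Here $|r(\xi-x)|\le rH/(nm)=o(1)$. By Lemma 3(b), $S(\xi_{x,d})=S(\xi)+O(n^{-1/2})$ for all images of $x$. Their weights sum to 1, so they cancel $S(\xi)$. Each starred term is $O(r^{-1/2})=O(m^{-1/2})$. By (iv), the starred terms of $x$ contribute $O(H^{-1/2})$.

*Case 3: $x$ has a resonant image and $m\nmid r$.* If $\xi$ were resonant, (R1) would give $d\mid r$, contradicting (R2). Hence $S(\xi)\ll H^{-1/2}$.

By (R1), the indices $d$ of the resonant images differ only in primes dividing $(m,r)$. By (R2) and the divisor bound, there are at most $\tau((m,r))\le L^{0.001}$ of them.

Consider one such image. The multiple of $1/r$ nearest to it is not $x^{(d)}$, because $m\nmid r$. If the image is not special, it follows that $h_r(\xi_{x,d})>H_m$, and the braces in (9) are $O(H_m^{-1/2})$. If it is special, Lemma 3(c) bounds them by $O((H_m/n)^{1/2})$. This is again $O(H_m^{-1/2})$, since $H_m\le\sqrt n$. The resonant images therefore contribute
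$$\ll L^{0.001}W(m)^{-1}H_m^{-1/2}=H^{-1/2}.$$

This proves (9) in every case. ∎

For a chirp $f=e_\xi\phi_\zeta$, we use the *test vector*
$$w=\phi_\zeta\psi_n(e_\xi-u).$$
The set where $\lambda_2(\zeta)\le\eta n$ has measure at most $2\eta^2$. Off this set and the exceptional set of Lemma 9, that lemma and Lemma 3(a) give
$$\|f-w\|\le\|1-\psi_n\|+O(T\eta^{-1/2}),\qquad\mathcal P_2(w)\ll(TN)^{-1/2},\qquad\mathcal P_1(w)\ll_{T,\eta}\sqrt{L/n}.\tag{10}$$
The constant in the first bound is absolute.

## Appendix D Proofs of the Theorems

### D.1 One component chirp signal

Write $s=\operatorname{Re}(\rho e^{i\varphi}f)$ with $f=e_\xi\phi_\zeta$. Lemma 5(b), with $E=\rho^2$, has the following consequence.

(∗) *If $f$ is within $\varepsilon/2$ of a vector $v$ with $\mathcal A_j(v)\le B$, then $O_\varepsilon(1+B^2)$ sequential steps of type $j$ approximate $s$ within $\varepsilon\rho$.*

By (3), this fit has total power at most $\rho^2$.

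*Proof of Theorem 1.* For the upper bound we apply (∗) to each of the three terms in $\Delta_n$.

- Write $\xi=a/2+\theta$ with $2|\theta|=|2\xi|_{\mathbb T}$. Since $e_{a/2}=\phi_{a/2}$, Lemma 1(b) gives $\mathcal A_2(\psi_nf)^2\ll1+n|2\xi|_{\mathbb T}$.
- For the term $n/\lambda_1(\xi)$, use Lemma 7 with $\eta/2$ and multiply by $\phi_\zeta$.
- Write $\zeta=b/r+\theta$ with $r$ attaining $\lambda_2(\zeta)$. Lemma 1(a) and (b) give $\mathcal A_1(\psi_nf)^2\ll r(1+n^2|\theta|)\ll\lambda_2(\zeta)$.

For the lower bound we may assume that $\Delta_n$ exceeds a large absolute constant, since $K_n\ge1$. Fix a window with $\int\psi\ge0.95$. Let $x=a/m$ have height $\lambda_1(\xi)$ at $\xi$. Put
$$w=\psi_nf\quad\text{if }m\le2,\qquad w=\phi_\zeta\psi_n(e_\xi-e_{\xi-2x})\quad\text{if }m\ge3.$$
In the first case $1+n|2\xi|_{\mathbb T}\le3\lambda_1(\xi)$, and Lemma 3(a) gives $\mathcal P_2(w)\ll\Delta_n^{-1/2}$. In the second case Lemma 3(c) gives the same bound. In both cases, Lemma 3(a) and the inequality $\lambda_2(\zeta)\le2\lambda_2(2\zeta)$ give
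$$\mathcal P_1(w)+|\langle w,\bar f\rangle|\ll\Delta_n^{-1/2}.$$
If $m\ge3$, then $|2x|_{\mathbb T}\ge1/m\ge n^{-1/2}$. So in both cases $\langle w,f\rangle=\int\psi+o(1)$, and hence $|\langle w,s\rangle|\ge0.45\rho$.

Let $G$ be a sum of $K$ components of total power at most $P\rho^2$, with $\|s-G\|\le\rho/5$. Since $\|w\|\le2$, we have $|\langle w,G\rangle|\ge0.05\rho$. Lemma 5(a) now gives $KP\gg\Delta_n$. ∎

*Proof of Theorem 2.* The upper bound follows from Lemma 8 and (∗).

For the lower bound, note that $\langle f,\bar f\rangle$ has mean square $1/n$ over $\zeta$. So $\|s\|^2=\rho^2(1/2+o(1))$ outside a set of measure $o(1)$. Put $\sigma=1/2-\varepsilon^2>0$. Fix a small enough exceptional measure in (10), and then choose the window and $T$ so that $\|f-w\|^2\le\sigma/2$.

Write $s=\operatorname{Re}(\rho e^{i\varphi}w)+z$. For $G=\sum_kg_k$, we have $\|G\|^2-2\langle z,G\rangle\ge-\|z\|^2$. By (10) and Lemma 1(c), it follows that
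$$\|s-G\|^2\ge\|s\|^2-\sigma\rho^2/2-C\rho N^{-1/2}\sum_k\|g_k\|.$$
Thus $\|s-G\|\le\varepsilon\rho$ forces $\sum_k\|g_k\|\ge c\rho\sqrt N$. If the total power is at most $P\rho^2$, the Cauchy–Schwarz inequality gives $K\ge c^2N/P$. ∎

*Proof of Theorem 3.* We have $B_n(\alpha)=\mathcal A_2(e_\xi)$. Take a smooth $\chi$ supported in $[1/2,2]$ with $\sum_{j\ge0}\chi(t/2^j)=1$ for $t\ge1$. By summation over $T=2^j\le2n$, it suffices to prove
$$\int_0^1\mathcal A_2(\chi(t/T)e_\xi)\,d\xi\ll(T\log2T)^{1/4}.\tag{11}$$

Suppose that $x_i=a_i/\ell_i$, $i=1,2$, have prime denominators in $(Q,2Q]$, where $Q\ge2$. They need not be in lowest terms. Suppose also that $\theta_i=x_i-\xi$ satisfy $40T\theta_1\in[1,2]$ and $40T\theta_2\in[-2,-1]$. Since $2e(\theta_it)\cos(2\pi x_it)=e((\xi+2\theta_i)t)+e(-\xi t)$, we have
$$e(\xi t)=\frac{2e(\theta_1t)\cos(2\pi x_1t)-2e(\theta_2t)\cos(2\pi x_2t)}{e(2\theta_1t)-e(2\theta_2t)}.$$
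On $[T/2,2T]$ the denominator is bounded away from zero, because $2(\theta_1-\theta_2)t\in[1/20,2/5]$. After multiplication by $\chi(t/T)$, the coefficient of each cosine has $\mathcal A_2$-norm $O(1)$ by Lemma 1(b). Each cosine is a function of $t^2$ modulo $\ell_i$, so its norm is $O(\sqrt Q)$ by Lemma 1(a). Hence $\mathcal A_2(\chi(t/T)e_\xi)\ll\sqrt Q$.

It remains to find $x_1$ and $x_2$. For either of the two intervals, let $Z_\ell(\xi)$ count the integers $a$ with $a/\ell-\xi$ in that interval. It has mean $\ell/(40T)$ and takes at most two consecutive values, so its variance is at most its mean. Its Fourier coefficient at $k\ne0$ vanishes unless $\ell\mid k$, and has modulus at most $\ell/|k|$. So distinct primes give covariance $O(1/(\ell\ell'))$.

Therefore $Z=\sum_{Q<\ell\le2Q}Z_\ell$ has mean $M\gg Q^2/(T\log Q)$ and variance $O(M+1)$. Take $Q=2^k\sqrt{T\log2T}$ with $k\ge2$. By Chebyshev's inequality, suitable $x_1,x_2$ exist outside a set of measure $O(k4^{-k})$. For each $\xi$ use the least $k$ that works. Since $\sum_k2^{k/2}k4^{-k}<\infty$, we obtain (11).

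For the second assertion, write $f=\int\phi_\gamma\,d\mu(\gamma)$ with $\|\mu\|_{TV}=B=B_n(\alpha)$. Draw $\gamma_1,\dots,\gamma_K$ independently from $|\mu|/B$, and put
$$g_k=\frac{\rho B}K\operatorname{Re}\Big(e^{i\varphi}\frac{d\mu}{d|\mu|}(\gamma_k)\,\phi_{\gamma_k}\Big).$$
Then $\sum_kg_k$ has expectation $s$. Its expected squared error and its total power are both at most $\rho^2B^2/K$. Take $K=\lceil B^2/\varepsilon^2\rceil$. ∎

### D.2 Multiple component chirp model

We first note that
$$\mathbb E\,\mathcal P_j(X)=O(\sqrt{L/n}),\qquad j=1,2.\tag{12}$$
By the triangle inequality it is enough to prove this for $U$. By Bernstein's inequality for trigonometric polynomials, the supremum over $\gamma$ is at most twice the maximum over a grid of $O(n^2)$ points. Symmetrise $U$ with random signs. Conditionally on $U$, the sub-Gaussian maximal inequality bounds the expected maximum by $O(\|U\|\sqrt{L/n})$, which gives (12).

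By (3), (12) and Lemma 5(a), $\langle X,\tilde s\rangle=o_p(1)$ uniformly over $p+q\le\bar K_n$. Also, $\langle X,s\rangle$ has mean zero and variance $O(1/n)$. Hence, uniformly over these orders,
$$\|y-\tilde s\|^2=\|X\|^2+\|s-\tilde s\|^2+o_p(1).\tag{13}$$
Under Assumption 2, parameter sets of small Lebesgue measure have uniformly small probability. So Lemma 8 and (10) apply to each complex chirp $f_j=e_{\xi_j}\phi_{\zeta_j}$ of $s$, with probability as close to 1 as we wish.

*Proof of Theorem 4.* (a) Fix $\varepsilon>0$. By (10) with small $T$, with probability at least $1-\varepsilon$ we can write $s=w+z$, where
$$\|z\|\le\varepsilon,\qquad\mathcal P_2(w)=O(N^{-1/2}),\qquad\mathcal P_1(w)=O(\sqrt{L/n}).$$
On this event, Lemma 5(a) gives $\langle w,\tilde s\rangle=o_p(1)$. By (3),
$$\|\tilde s\|^2\le2\langle y,\tilde s\rangle\le2\varepsilon\|\tilde s\|+o_p(1).$$
Since $\varepsilon$ is arbitrary, (a) follows.

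(b) Suppose that $q/N\to\infty$. Let $\tilde s_0$ be the sum of the $p$ fitted sinusoids. By (a), $\|\tilde s_0\|=o_p(1)$. By Lemma 8, with probability at least $1-\varepsilon$ there is a real $v$ with $\|s-v\|\le\varepsilon$ and $\mathcal A_2(v)=O(\sqrt N)$.

Apply Lemma 5(b) to $y-\tilde s_0$, with $z=X+(s-v)-\tilde s_0$ and $E=\|y\|^2+1$. On the same event,
$$\|y-\tilde s\|^2\le(\|X\|+\varepsilon)^2+o_p(1).$$
Since $\|X\|=O_p(1)$ and $\varepsilon$ is arbitrary, (13) gives $\|s-\tilde s\|\to0$.

Conversely, suppose that $q/N$ does not tend to infinity in probability. Then there are $T_0,\delta>0$ such that $q\le T_0N$ with probability at least $2\delta$ along a subsequence. Fix a window with $\int\psi\ge0.9$, and let $w$ be the test vector of $f_1$. Choose $\eta$ and $C_0$ so that, for every fixed $T$ and all large $n$, the bounds (6), (10) and $\|y\|\le C_0$ hold with probability at least $1-\delta$. We work on this event.

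By Lemma 3(a) and (6), the inner products of $w$ with $f_j$ for $j\ne1$, and with $\bar f_j$ for all $j$, are
$$O\big(\sqrt L\,\lambda_2(\zeta_1\mp\zeta_j)^{-1/2}\big)=o_p(1).$$
The last step holds because each of these sums and differences has a density. Also $\langle w,f_1\rangle=\int\psi+o(1)$ by (6). Thus $|\langle w,s\rangle|\ge0.45\rho_1-o_p(1)$.

When $q\le T_0N$, Lemma 5(a) and (10) give
$$|\langle w,\tilde s\rangle|\le CC_0\sqrt{T_0/T}+o(1),$$
with $C$ independent of $T$. Fix $T$ so large that the first term is at most $\rho_1/5$. Then $\|s-\tilde s\|\,\|w\|\ge\rho_1/5$ with probability at least $\delta-o(1)$ along the subsequence. Since $\|w\|=O(1)$, the error does not tend to zero in probability. ∎

*Proof of Theorem 5.* Compare the selected orders with $(0,\lfloor\bar K_n\rfloor)$. By Theorem 4(b) and (13), the latter fit has squared residual norm $\|X\|^2+o_p(1)$. Minimality of BIC shows that the selected fit satisfies
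$$\|y-\tilde s\|^2\le\exp(6\bar K_nL/n)\{\|X\|^2+o_p(1)\}=\|X\|^2+o_p(1).$$
By (13), $\|s-\tilde s\|\to0$ in probability. Theorem 4(b) then gives $\hat q/N\to\infty$. ∎
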